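\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[Graph based Gaussian processes on stratified sets]{Graph based Gaussian processes on stratified sets: a diffusion that only climbs dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph Laplacian based Gaussian process (GL-GP) of Dunson, Wu and Wu is intended for domains that need not be manifolds. It is built from the density normalized Laplacian of diffusion maps. We find the limit of this Laplacian on piecewise smooth complexes with parts of different dimensions. Parts of equal dimension exchange heat freely across a common side. If the dimensions differ by one, the lower part takes its boundary values from the higher part and has no effect on it. If they differ by two or more, the junction is insulating. The limit is therefore irreversible in general, although every approximating random walk is reversible. We prove convergence of the eigenvalues for all complexes without tangencies, at the bandwidths used on manifolds. When each one-way junction leads into a single sheet, we also identify the limits of the resolvents, eigenvectors and GL-GP covariance. On the two balloons example the convergence is at best logarithmic, and a resonance between dimensions can remove a smooth function from the prior.
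\end{abstract}

\maketitle

\section{Introduction}

Consider the regression model
\[
y_i=f(x_i)+\eta_i,\qquad \eta_i\sim N(0,\sigma_{noise}^2),\qquad i=1,\ldots,m,
\]
where the inputs lie in an unknown set $S\subset\R^D$ and further inputs are observed without labels. Dunson, Wu and Wu \cite{DWW} give $f$ a Gaussian process prior whose covariance is assembled from eigenpairs of a graph Laplacian (GL) on all the inputs. They use the Gaussian kernel with the density normalization of Coifman and Lafon \cite{CL}. On a closed manifold this GL converges to the Laplace--Beltrami operator, whatever the sampling density \cite{CL,DWW2,CW}. This explains why the resulting GL-GP follows the intrinsic geometry.

The method is meant for more general sets. The first application in \cite{DWW} is a pair of balloons, that is, two spheres tied together by a string, and a theory for stratified spaces is listed there as an open problem. It is not obvious what such a theory should say. Brownian motion on a sphere never hits the point where the string is tied, which suggests that the pieces become independent. The graph, on the other hand, is connected at every bandwidth.

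Several works treat singular sets. The pointwise behavior of GLs near edges and intersections is described in \cite{BQWZ}, and manifolds with boundary are studied in \cite{VBA}. Divol \cite{Div} compares sample and population spectra at a common bandwidth, under doubling and Poincar\'e conditions that do not hold uniformly when dimensions are mixed. On unions of manifolds, the unnormalized GL sees only the highest dimension \cite{GHL,BS}. The closest work is by Bungert and Slep\v{c}ev \cite{BS}. They consider two closed manifolds with a nondegenerate intersection, a compactly supported kernel, and no density normalization. When the two dimensions differ, their normalized GL converges to a direct sum of two unrelated operators.

We show that the GL of \cite{CL,DWW} behaves differently. We allow any finite number of pieces, of any dimensions, with boundaries, corners and branching. Suppose that a $d$-dimensional piece meets another piece along a $(d-1)$-dimensional face. The limit obeys three rules.
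\begin{enumerate}[(i)]
\item If the other piece has dimension $d$, the diffusion crosses in both directions.
\item If it has dimension $d+1$, the diffusion passes into it and never returns.
\item If it has dimension $d+2$ or more, the diffusion does not cross.
\end{enumerate}
Contacts along smaller faces have no effect. The densities, and the angles at which the pieces meet, do not enter the limiting operator.

The informal reason is as follows. At bandwidth $\e$, the density estimate on the lower piece exceeds that on the higher piece by a power of $1/\e$. Its Gaussian tail dominates the estimate out to a distance of order $\e\sqrt{\log(1/\e)}$. The normalization thus suppresses the weights on the higher piece in a tube of that radius, which we call the moat. The rate of escape from the lower piece is of the order of the volume of the moat divided by $\e^2$. If the dimensions differ by $g\ge1$, this is
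\[
\e^{\,g-1}\big(\log(1/\e)\big)^{(g+1)/2},
\]
which diverges for $g=1$ and vanishes for $g\ge2$.

One-sided couplings like (ii) are known for Neumann problems on dumbbell domains with a thin channel \cite{Jim,ACL}, where there is no counterpart of (iii). Our passage from samples to the continuum follows \cite{GS,CG}, and our pointwise estimates adapt De Giorgi's level set iteration. The new steps are to show that moats do not trap the walk, that a moat with $g=1$ is absorbing, and that the iteration can be run through all dimensions at once.

\section{Graph based Gaussian processes on stratified sets}

\subsection{Review of the graph Laplacian and the GL-GP}
Let $x_1,\ldots,x_N$ be the labeled and unlabeled inputs. Put
\[
k_\e(x,y)=\exp\Big(-\frac{|x-y|^2}{4\e^2}\Big),\qquad q_\e(x)=\sum_{j=1}^Nk_\e(x,x_j),\qquad w_i=\frac1{q_\e(x_i)},
\]
and
\[
W_{ij}=k_\e(x_i,x_j)w_iw_j,\qquad \m_i=\sum_jW_{ij},\qquad A_{ij}=\frac{W_{ij}}{\m_i},\qquad L=\frac{A-I}{\e^2}.
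\]
Let $0=\mu_0\le\mu_1\le\cdots$ be the eigenvalues of $-L$, with eigenvectors $\tilde v_k$ of Euclidean norm one. The GL-GP covariance matrix of \cite{DWW} is
\[
\mathsf H_{\e,K,t}=N\sum_{k=0}^{K-1}e^{-\mu_kt}\,\tilde v_k\tilde v_k^\top .
\]
Predictions are obtained by conditioning this Gaussian prior on $y_1,\ldots,y_m$.

\subsection{Stratified sets}

\begin{assumption}\label{as:set}
$S=\Phi(|\mathcal K|)$, where $\mathcal K$ is a finite simplicial complex without isolated vertices, and $\Phi:|\mathcal K|\to\R^D$ is a bi-Lipschitz embedding that is smooth on each closed simplex.
\end{assumption}

The bi-Lipschitz condition excludes cusps and tangencies. We identify simplices with their images and call the maximal simplices \emph{cells}. The union $X_d$ of the $d$-dimensional cells is \emph{level} $d$, and $d_*$ is the largest dimension. We write $d(x)$ for the dimension of the cell containing $x$, which is well defined almost everywhere. Each cell carries its Riemannian volume, and integrals written without a measure refer to it.

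\begin{assumption}\label{as:sample}
The points $x_1,x_2,\ldots$ are independent with law $d\PP=\mathsf p\,d\!\vol$, where $\mathsf p$ extends to a positive continuous function on each closed cell. The bandwidths $\e=\e_N$ are deterministic, with $\e\to0$ and $N\e^{d_*}/\log N\to\infty$.
\end{assumption}

This is the usual bandwidth condition on a manifold of dimension $d_*$.

\begin{definition}
A $(d-1)$-dimensional face of a $d$-dimensional cell is \emph{absorbing} if it also belongs to a cell of dimension exactly $d+1$.
\end{definition}

The next assumption says that each absorbing face leads into a single sheet. It is not needed for the eigenvalues.

\begin{assumption}\label{as:sheet}
If $F$ is an absorbing face of level $d$, then $F$ belongs to no cell of dimension greater than $d+1$, and its link in $X_{d+1}$ is a path or a cycle.
\end{assumption}

Under this assumption, $X_{d+1}$ is bi-Lipschitz equivalent to a ball or a half ball near each interior point of $F$. A vertex is regarded as its own interior.

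\subsection{The limiting operator}
Let $H_d$ consist of the functions on $X_d$ that are in $H^1$ on each cell, have equal traces on shared $(d-1)$-dimensional faces, and have zero trace on absorbing faces. Let $-\Delta_d$ be the self-adjoint operator on $L^2(X_d,\vol)$ given by the form $\int|\nabla u|^2$ on $H_d$. It has Dirichlet conditions on absorbing faces, and Kirchhoff or Neumann conditions on the others. Its spectrum is discrete by Rellich's theorem. We list the eigenvalues of $-\Delta_1,\ldots,-\Delta_{d_*}$ together, with multiplicity, as
\[
0=\lambda_0\le\lambda_1\le\cdots .
\]
An eigenvalue is \emph{simple} if it occurs once in this list.

Let $\cD_d$ consist of the Lipschitz functions on $X_d$ that are smooth inside each cell and vanish near the $(d-2)$-skeleton and near the absorbing faces of level $d$. We call $u\in L^\infty(S)$ \emph{continuous at} $z$ if it has an essential limit as $x\to z$ in $S$, and we denote that limit by $u(z)$.

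\begin{definition}\label{def:op}
For $u,g\in L^\infty(S)$, we write $\Delta_Su=g$ if the following hold.
\begin{enumerate}[(a)]
\item For every $d$ and $\varphi\in\cD_d$, we have $\varphi u\in H_d$ and $\int_{X_d}\nabla u\cdot\nabla\varphi=-\int_{X_d}g\varphi$.
\item The function $u$ is continuous at every interior point of every absorbing face.
\end{enumerate}
\end{definition}

An absorbing face of level $d$ has codimension two in $X_{d+1}$, so it is invisible to the equation on $X_{d+1}$. Condition (b) then supplies Dirichlet data to level $d$. Thus $\Delta_S$ is triangular, and equations are solved from the top level downwards.

\begin{proposition}\label{prop:tri}
Suppose that $\Delta_Su=g$ and that $u$ vanishes on all levels above $d$. Then $u|_{X_d}$ is in the domain of $\Delta_d$, and $\Delta_du=g$ on $X_d$. Consequently, $s-\Delta_S$ is injective for $s>0$, every eigenvalue of $-\Delta_S$ is one of the $\lambda_k$, and the eigenspace of a simple $\lambda_k$ has dimension at most one.
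\end{proposition}

The proof is in Appendix \ref{app:vec}.

\section{Applications}

We work out $\Delta_S$ in three examples. Section \ref{sec:theory} shows that these calculations describe the GL-GP.

\subsection{Two balloons}\label{sec:balloons}
The set in \cite{DWW} consists of the unit spheres centered at $(\pm1.2,0,2)$ and the segments from their south poles to the origin. The segments form a string of length $b=2\sqrt{2.44}$, and both of its ends are absorbing. The spheres contribute the eigenvalues $j(j+1)$ with multiplicity $2(2j+1)$, for $j\ge0$. The string contributes $(\pi j/b)^2$ for $j\ge1$. In particular,
\[
\lambda_0=\lambda_1=0,\qquad \lambda_2=\pi^2/b^2\approx1.011,\qquad \lambda_3=\cdots=\lambda_8=2 .
\]
There are two kinds of eigenfunctions. The first kind are sine waves on the string that vanish on the spheres. The second kind are spherical harmonics, continued along the string by solving $-\phi''=\lambda\phi$ with the values at the two poles. All of them are continuous on $S$.

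The solution of $(1-\Delta_S)u=\mathbf 1_{\rm string}$ vanishes on the spheres, while the solution of $(1-\Delta_S)u=\mathbf 1_{\rm spheres}$ is positive on the string. Hence $\Delta_S$ is not symmetric for any measure equivalent to $\PP$.

\subsection{Two solid balls}
If the spheres are replaced by solid balls, no face is absorbing. The limit is a direct sum of three Neumann Laplacians, and zero has multiplicity three. Filling in the balloons cuts the string loose.

\subsection{A resonant string}\label{sec:res}
Take the unit sphere centered at the origin, and attach at a point $o$ a radial string of length $b=\pi/(2\sqrt2)$ with a free end. Let $h(x)=x\cdot o$ be the height function on the sphere. Every eigenfunction $\phi$ of $\Delta_S$ satisfies
\begin{equation}\label{eq:res}
\int_{\rm sphere}h\,\phi=0 .
\end{equation}
Indeed, on the sphere $\phi$ is zero or a spherical harmonic, by Proposition \ref{prop:tri}. This proves \eqref{eq:res} unless the eigenvalue is $2$. In that case $\phi(x)=a\cdot x$ on the sphere. On the string, $\phi$ is a multiple of $\cos(\sqrt2(b-s))$, where $s$ is the distance from $o$. This vanishes at $s=0$, so $a\cdot o=0$, and \eqref{eq:res} holds again.

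\section{Theory of the GL-GP on stratified sets}\label{sec:theory}

\subsection{Convergence of the spectrum}

\begin{theorem}\label{thm:spec}
Under Assumptions \ref{as:set} and \ref{as:sample}, almost surely $\mu_k\to\lambda_k$ for every $k\ge0$.
\end{theorem}

The proof is in Appendix \ref{app:spec}.

\subsection{Convergence of the resolvent and the covariance matrix}
We say that vectors $u_N\in\R^N$ \emph{converge} to $u\in L^\infty(S)$ if they are uniformly bounded and
\[
\max_{x_i\in Z}|u_N(i)-u(x_i)|\to0
\]
for every compact set $Z$ of points at which $u$ is continuous. The limits below are continuous inside every cell and at the interior points of absorbing faces. For the two balloons one can take $Z=S$.

\begin{theorem}\label{thm:cov}
Under Assumptions \ref{as:set}--\ref{as:sheet}, the following hold almost surely.
\begin{enumerate}[(a)]
\item Let $s>0$, and let $f$ be bounded and continuous inside each cell. Then $(s-\Delta_S)u=f$ has a unique solution, and $(s-L)^{-1}(f(x_i))_{i\le N}$ converges to it.
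\item Fix $K$ and $t$. Every subsequence has a further subsequence along which $\sqrt N\tilde v_k$ converges, for each $k<K$, to a function $\phi_k$ with
\[
-\Delta_S\phi_k=\lambda_k\phi_k,\qquad \int\phi_k^2\,d\PP=1 .
\]
Put $\mathsf C(x,y)=\sum_{k<K}e^{-\lambda_kt}\phi_k(x)\phi_k(y)$. Along this subsequence,
\[
\max_{x_i,x_j\in Z}\big|\mathsf H_{\e,K,t}(i,j)-\mathsf C(x_i,x_j)\big|\to0
\]
for every compact set $Z$ of points at which the $\phi_k$ are continuous.
\item If $\lambda_0,\ldots,\lambda_{K-1}$ are simple, then $\mathsf C$ is unique and the whole sequence of covariance matrices converges. For fixed $m$ and $\sigma_{noise}>0$, the predictive means and covariances then converge uniformly on $Z$ to those of the Gaussian process with covariance $\mathsf C$.
\end{enumerate}
\end{theorem}

Part (a) gives the limit of the random walk generated by $L$, observed at an independent exponential time. Subsequences appear in (b) because eigenfunctions need not be orthogonal in $L^2(\PP)$, so $\mathsf C$ can depend on the basis chosen in a multiple eigenspace. The proof is in Appendix \ref{app:vec}.

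\begin{remark}
In \cite[Theorem 1]{DWW} the population version of $A$ is described as self-adjoint on $L^2(\PP)$. In general it is self-adjoint only after $\PP$ is weighted by the degrees. For fixed $\e$ the two norms are equivalent. On a stratified set, the degrees on consecutive levels differ by a factor of order $1/\e$, which is how reversible walks can have an irreversible limit.
\end{remark}

\subsection{The predictive error at a resonance}

\begin{corollary}\label{cor:res}
Let $S$ and $h$ be as in Section \ref{sec:res}, and let Assumption \ref{as:sample} hold with $\mathsf p$ constant on the sphere. For any fixed $K$, $t$, $m$ and $\sigma_{noise}>0$, the GL-GP predictive mean $\hat f$ almost surely satisfies
\[
\liminf_{N\to\infty}\frac1N\sum_{x_i\in\,\rm sphere}\big(\hat f(x_i)-h(x_i)\big)^2\ge\int_{\rm sphere}h^2\,d\PP .
\]
\end{corollary}

Thus, if the regression function is the height, the limiting prediction on the sphere is no better than zero. The proof is in Appendix \ref{app:vec}.

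\subsection{The rate of convergence}
On closed manifolds, the eigenvalue error is bounded by a power of $\e$ once $N$ is large enough \cite{DWW2,CW}. This fails on the two balloons, however large $N$ is.

\begin{theorem}\label{thm:rate}
Let $S$ be as in Section \ref{sec:balloons}, and let Assumption \ref{as:sample} hold with $\mathsf p$ constant on the string. There is $c>0$ such that, almost surely, for all large $N$,
\[
\mu_2\le\lambda_2-\frac{c}{\log(1/\e)} .
\]
\end{theorem}

The proof is in Appendix \ref{app:rate}.

\section{Discussion}

On a stratified set, the density normalization still removes the sampling density from the limiting operator. That operator is in general not symmetric, however, and the GL-GP covariance is assembled from its nonorthogonal eigenfunctions. Whether the operator couples two pieces is decided by their dimensions, not by the intrinsic distance between them.

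Several questions remain. Without Assumption \ref{as:sheet}, a walk leaving an absorbing face can choose among several sheets, and we have not identified the probabilities of these choices. Tangencies and cusps change the volume of the moat and may change the junction rules. The same is true of kernels with other tails. Finally, Theorem \ref{thm:rate} is only a lower bound on the error. It suggests that at practical bandwidths an absorbing face acts as a Robin boundary with a coefficient of order $\log(1/\e)$. Finding this coefficient would give a more accurate description of the prior.

\begin{thebibliography}{99}
\bibitem{ACL} J.~M. Arrieta, A.~N. Carvalho and G.~Lozada-Cruz. Dynamics in dumbbell domains I. Continuity of the set of equilibria. \emph{J. Differential Equations} 231, 2006.
\bibitem{BQWZ} M.~Belkin, Q.~Que, Y.~Wang and X.~Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. \emph{COLT}, 2012.
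\bibitem{BS} L.~Bungert and D.~Slep\v{c}ev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
\bibitem{CG} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.
\bibitem{CW} X.~Cheng and N.~Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. \emph{Appl. Comput. Harmon. Anal.} 61, 2022.
\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{Div} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
\bibitem{DWW} D.~B. Dunson, H.-T. Wu and N.~Wu. Graph based Gaussian processes on restricted domains. \emph{J. R. Stat. Soc. Ser. B} 84, 2022. arXiv:2010.07242.
\bibitem{DWW2} D.~B. Dunson, H.-T. Wu and N.~Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.} 55, 2021.
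\bibitem{GHL} N.~Garc\'ia Trillos, P.~He and C.~Li. Large sample spectral analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.} 45, 2018.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Jim} S.~Jimbo. The singularly perturbed domain and the characterization for the eigenfunctions with Neumann boundary condition. \emph{J. Differential Equations} 77, 1989.
\bibitem{VBA} R.~Vaughn, T.~Berry and H.~Antil. Diffusion maps for embedded manifolds with boundary with applications to PDEs. arXiv:1912.01391.
\end{thebibliography}

\appendix

\section{Preliminary estimates}

Throughout, $N$ is large and the constants $c,C>0$ do not depend on $N$. A factor $\e^{\pm o(1)}$ has logarithm $o(\log(1/\e))$, uniformly in the points and vectors involved. Put
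\[
a_d=(4\pi\e^2)^{d/2},\qquad \ell=2\e\sqrt{\log(1/\e)},\qquad M=4d_*+4,\qquad \rho=\sqrt{2M}\,\ell .
\]
The kernel equals $\e^{s^2}$ at distance $s\ell$, so it is at most $\e^{2M}$ beyond distance $\rho$.

We take the vertices of $\mathcal K$ to be standard basis vectors, so that the coordinates $t_v$ are barycentric. Affine combinations of points in a cell refer to these coordinates, and distances refer to $\R^D$. The bi-Lipschitz property gives
\begin{equation}\label{eq:geom}
\dist(x,\tau)\ge c\,t_v(x)\qquad\text{for every simplex $\tau$ and vertex $v\notin\tau$}.
\end{equation}
In particular, a point of $\sigma$ within a small distance $r$ of $\tau$ is within $Cr$ of $\sigma\cap\tau$.

The \emph{core} $\sigma^\circ$ of a cell is the set where all its barycentric coordinates are at least $C_0\rho$. We choose $C_0$ so that $cC_0\ge5$ in \eqref{eq:geom}. The core is then at distance at least $5\rho$ from $\partial\sigma$ and from all other cells. The \emph{collar} $\Gamma$ is the complement in $S$ of the cores.

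\subsection*{Vectors as functions}
Almost surely, for all large $N$, there is a map $T$ from $S$ to the sample that preserves cells and satisfies
\begin{equation}\label{eq:T}
\sup_x|T(x)-x|=o(\e),\qquad \max_i\big|N\,\PP(T^{-1}x_i)-1\big|\to0 .
\end{equation}
To construct it, choose $r=o(\e)$ with $Nr^{d_*}/\log N\to\infty$. Partition each cell into sets of diameter at most $r$ and mass at least $cr^{d_*}$. By the Chernoff bound and the Borel--Cantelli lemma, each set contains $1+o(1)$ times its expected number of points, uniformly. Divide it into parts of equal mass, one for each of these points.

We fix a realization satisfying \eqref{eq:T}. We identify a vector $u$ with the step function equal to $u_i$ on $T^{-1}x_i$. We spread $\m_i$ over $T^{-1}x_i$ in proportion to $\PP$, which gives a measure $\m$ on $S$. Write
\[
E(u,v)=\langle -Lu,v\rangle_\m=\frac1{2\e^2}\sum_{i,j}W_{ij}(u_i-u_j)(v_i-v_j),\qquad \cN(u)=E(u)+\|u\|_\m^2,
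\]
where $E(u)=E(u,u)$. Define also
\[
\nu(x)=\frac{N\e^{d(x)}}{q_\e(Tx)},\qquad Q(x)=\sum_{\text{cells }\tau}\e^{\dim\tau}\exp\Big(-\frac{\dist(x,\tau)^2}{4\e^2}\Big).
\]

\begin{lemma}\label{lem:w}
The weights have the following properties.
\begin{enumerate}[(a)]
\item We have $1/N\le\m_i\le Cw_i\le C/(N\e^{d(x_i)})$, and
\[
\sum_jW_{ij}|x_i-x_j|^2\le C\e^2w_i,\qquad \sum_{j:\,|x_i-x_j|>\rho}W_{ij}\le C\e^Mw_i .
\]
\item If $x,x'\in S$ and $|x-x'|\le2\e$, then $q_\e(x')=N\e^{o(1)}Q(x)$. Moreover $\nu\le C$ everywhere, and $\nu\ge c$ at points at distance at least $2\rho$ from all cells of lower dimension.
\item Uniformly for $x_i$ within $\rho$ of the core of a $d$-dimensional cell, both $a_dN\mathsf p(x_i)w_i$ and $a_dN\mathsf p(x_i)\m_i$ tend to $1$.
\item For any set $I$ of indices, $\sum_{i,j\in I}W_{ij}|x_i-x_j|^2\le C\e^2\sum_{i\in I}\m_i$.
\item For $Z\subset X_d$,
\[
\frac{a_d}{\e^2}\sum_{x_i\in Z}\ \sum_{x_j\notin X_d}W_{ij}\le\frac C{\e^2}\,\PP\{x\notin X_d:\dist(x,Z)\le2\rho\}+C\e^{M-2}.
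\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:T}, a ball of radius $r\in[\e,1]$ centered in a $d$-dimensional cell contains $\asymp Nr^d$ sample points of that cell. Hence $q_\e(x_i)\ge cN\e^{d(x_i)}$.

(a) If a ball of radius $\e$ contains $n$ sample points, then $q_\e\ge n/e$ at each of them. Their weights $w_j$ therefore sum to at most $e$. Covering $\R^D$ by such balls gives
\[
\sum_jk_\e(x,x_j)^{1/2}\big(1+|x-x_j|^2/\e^2\big)w_j\le C\qquad\text{for all }x.
\]
The upper bounds follow. The lower bound on $\m_i$ follows from $w_j\ge1/N$.

(b) Suppose that $\tau$ is at distance $\delta\le2\rho$ from $x$. Up to constants and an error $N\e^{2M}$, its contribution to $q_\e(x')$ lies between
\[
N\e^{\dim\tau}e^{-(\delta+3\e)^2/4\e^2}\qquad\text{and}\qquad N\rho^{\dim\tau}e^{-(\delta-2\e)_+^2/4\e^2}.
\]
Now $e^{C\rho/\e}=\e^{-o(1)}$. The errors and the more distant cells are negligible because $Q\ge\e^{d_*}$ on $S$. The bounds on $\nu$ follow from the lower bound on $q_\e$ and the fact that cells of dimension at least $d$ contribute at most $CN\e^d$.

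(c) Within $3\rho$ of the core, \eqref{eq:T} and the Gaussian integral on the tangent space give $q_\e=(1+o(1))N\mathsf p\,a_d$. Applying the same calculation again gives $\sum_jk_\e(x_i,x_j)w_j\to1$.

(d) We have $k_\e(x,y)|x-y|^2\le C\e^2k_{2\e}(x,y)$. The Fourier transform of $k_{2\e}$ is at most $2^D$ times that of $k_\e$. Hence $\sum_{i,j\in I}w_iw_jk_{2\e}(x_i,x_j)\le2^D\sum_{i,j\in I}W_{ij}$.

(e) For edges of length at most $\rho$, use $a_dw_i\le C/N$ and $\sum_ik_\e(x_i,x_j)w_j\le1$. For longer edges, use (a).
\end{proof}

Keeping only short edges within level $d$ gives
\begin{equation}\label{eq:short}
\e^{-d-2}\iint_{x,y\in X_d,\ |x-y|\le3\e}\nu(x)\nu(y)\big(u(x)-u(y)\big)^2\le C\e^dE(u).
\end{equation}
Fix a smooth function $\psi\ge0$ supported in the unit ball, with $\psi(0)>0$. For $x$ in a $d$-dimensional cell $\sigma$, let $\bar u_\sigma(x)$ be the average of $u$ over $\sigma$ with weight $\psi((x-\cdot)/\e)$. By Cauchy--Schwarz and \eqref{eq:short},
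\begin{equation}\label{eq:moll}
\int_Z\big(|\nabla\bar u_\sigma|^2+\e^{-2}(u-\bar u_\sigma)^2\big)\le C\e^dE(u)
\end{equation}
whenever $\nu\ge c$ on the $\e$-neighborhood of $Z$ in $\sigma$. This applies to $Z=\sigma^\circ$. It also applies to a fixed compact set disjoint from the $(d-2)$-skeleton, since cells of lower dimension meet $\sigma$ only in that skeleton.

The next lemma says that a moat has no traps. From each point there is a short path to the core along which $\nu$ essentially does not decrease.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be a $d$-dimensional cell and $Z\subset\sigma$. Let $Z'$ be the set of points of $\sigma^\circ$ within $C\rho$ of $Z$. Then
\[
\int_Z\nu^2u^2\le\e^{-o(1)}\Big(\e^{d+2}E(u)+\int_{Z'}u^2\Big).
\]
\end{lemma}

\begin{proof}
Let $x$ have barycentric coordinates $t_0\ge\cdots\ge t_d>0$ in $\sigma$, and put $r=2C_0\rho$. For $j=1,\ldots,d$ in turn, do the following if $t_j<r$. Multiply $t_j,\ldots,t_d$ by a factor $s$ that increases from $1$ until $t_j=r$, and adjust $t_0$ to keep the sum equal to one. This traces a path of length at most $C\rho$, ending at a point whose coordinates are all at least $r$.

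We claim that $Q\le CQ(x)$ on this path. Stage $j$ has the form $y=z+s(y_0-z)$, where $y_0$ is its starting point, $z$ lies in the face spanned by the vertices $0,\ldots,j-1$, and $|y-z|\le C\rho$. Let $\tau$ be a cell within $\rho$ of $y$. Since $t_0,\ldots,t_{j-1}\ge r$, \eqref{eq:geom} shows that $\tau$ contains those vertices, and hence $z$.

Let $y'\in\tau$ be nearest to $y$, and put $y_0'=z+(y'-z)/s\in\tau$. Expanding $\Phi$ at $z$ on both $\sigma$ and $\tau$ gives
\[
\Phi(y_0)-\Phi(y_0')=s^{-1}\big(\Phi(y)-\Phi(y')\big)+O(\rho^2).
\]
Thus $\dist(y_0,\tau)\le\dist(y,\tau)+C\rho^2$. Since $\rho^3/\e^2\to0$ and more distant cells are negligible, $Q(y)\le CQ(y_0)$. This proves the claim.

Choose $n\le C\rho/\e$ points along the path, including its endpoints, at consecutive distances at most $\e$. Let $\xi_1,\ldots,\xi_n$ be independent and uniform in the $\e$-balls of $\sigma$ about them. Then $\xi_n\in\sigma^\circ$, and
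\[
u(x)^2\le(n+1)\,\mathbb E\Big[(u(x)-u(\xi_1))^2+\sum_{l<n}(u(\xi_l)-u(\xi_{l+1}))^2+u(\xi_n)^2\Big].
\]
By the claim and Lemma \ref{lem:w}(b), $\nu(x)\le\e^{-o(1)}\nu(\xi_l)$ for all $l$. Multiply by $\nu(x)^2$ and integrate over $Z$. A given point is used only by those $x$ within $C\rho$ of it, and $\rho/\e=\e^{-o(1)}$. The difference terms are therefore bounded by $\e^{d+2-o(1)}E(u)$, by \eqref{eq:short}. The last term gives the integral over $Z'$.
\end{proof}

\begin{lemma}\label{lem:conc}
There is $\theta\in(0,1)$ such that, for every $u$ and every measurable subset $Z$ of a core,
\[
\int_Zu^2\,d\m\le C\big(\vol(Z)^\theta+\e^\theta\big)\cN(u),\qquad \int_\Gamma u^2\,d\m\le C\e^\theta\cN(u).
\]
\end{lemma}

\begin{proof}
On a $d$-dimensional core, $d\m\asymp\e^{-d}d\!\vol$, so \eqref{eq:moll} gives
\begin{equation}\label{eq:H1}
\|\bar u_\sigma\|^2_{H^1(\sigma^\circ)}\le C\e^d\cN(u).
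\end{equation}
The cores are uniformly bi-Lipschitz equivalent to a fixed simplex. They therefore satisfy a uniform Sobolev inequality into $L^p$ for some $p>2$. H\"older's inequality and \eqref{eq:moll} give the first bound with exponent $\theta_0=1-2/p$.

The collar integral is at most $\sum_{x_i\in T(\Gamma)}\sum_jW_{ij}u_i^2$. Edges longer than $\rho$ contribute at most $C\e^{M-d_*}\|u\|_\m^2$, by Lemma \ref{lem:w}(a). For the other edges, use
\[
W_{ij}u_i^2\le W_{ij}(u_i-u_j)^2+2w_iw_j|u_i||u_j| .
\]
The first terms sum to at most $2\e^2E(u)$. Let $Z$ be the set of points within $C\rho$ of the boundary of their cell. By \eqref{eq:geom}, the second terms sum to at most
\[
C\iint_{x,y\in Z,\ |x-y|\le2\rho}\e^{-d(x)-d(y)}|\nu u|(x)\,|\nu u|(y)\le C(\rho/\e)^{d_*}\int_Z\e^{-d(x)}\nu^2u^2 .
\]
Apply Lemma \ref{lem:chain} in each cell, and then the first bound with $\vol(Z')\le C\rho$. The result is at most $\e^{\theta_0-o(1)}\cN(u)$. We may take $\theta=\theta_0/2$.
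\end{proof}

\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}

We first note that $\cD_d$ is dense in $H_d$. By truncation, it suffices to approximate bounded functions. The $r$-neighborhood of the $(d-2)$-skeleton in $X_d$ has volume $O(r^2)$. Logarithmic cutoffs therefore give Lipschitz functions $0\le\chi_n\le1$ that vanish near this skeleton, with
\begin{equation}\label{eq:cap}
\chi_n\to1\ \text{ almost everywhere},\qquad \int_{X_d}|\nabla\chi_n|^2\to0 .
\end{equation}
After multiplying by $\chi_n$ and using a partition of unity, we are left with functions on a ball, or on several half balls glued along their flat side. In the latter case, the function is a sum of one that is the same on every half ball and others with zero trace. At an absorbing face, only those with zero trace occur. Each is approximated by mollification in the usual way.

We regard $\varphi\in\cD_d$ as the vector equal to $\varphi(x_i)$ on level $d$ and zero elsewhere. A cell of another dimension that meets $Z=\operatorname{supp}\varphi$ has dimension at least $d+2$, and it meets $X_d$ in faces of dimension at most $d-1$. Thus Lemma \ref{lem:w}(e) gives
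\begin{equation}\label{eq:leak}
\frac{a_d}{\e^2}\sum_{x_i\in Z}\ \sum_{x_j\notin X_d}W_{ij}\le\frac{C\rho^3}{\e^2}\to0 .
\end{equation}
This is rule (iii) of the introduction. With Lemma \ref{lem:w}(a), it also shows that $a_d\cN(\varphi)\le C$. Rules (i) and (ii) are contained in the next lemma.

\begin{lemma}\label{lem:level}
Suppose that the vectors $u=u_N$ satisfy $a_d\cN(u)\le C$. Along a subsequence, $u\mathbf 1_{X_d\setminus\Gamma}$ converges in $L^2(X_d)$ to some $u_*\in H_d$, and
\[
a_dE(u,\varphi)\to\int_{X_d}\nabla u_*\cdot\nabla\varphi,\qquad a_d\langle u,\varphi\rangle_\m\to\int_{X_d}u_*\varphi\qquad\text{for all }\varphi\in\cD_d .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} By \eqref{eq:moll}, \eqref{eq:H1} and Rellich's theorem, a subsequence converges in $L^2$ on compact subsets of each open $d$-dimensional cell. The limit $u_*$ is in $H^1$ on the whole cell. The first bound of Lemma \ref{lem:conc} prevents loss of mass near the boundary, which gives the stated $L^2$ convergence. The limit of the inner products follows from Lemma \ref{lem:w}(c) and $a_d\m(\Gamma\cap X_d)\le C\rho$.

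\emph{Step 2: traces agree.} Let $F$ be a $(d-1)$-dimensional face of a $d$-dimensional cell $\sigma$. Let $F'$ be a compact subset of its interior. If $d=1$, integration over $F'$ means evaluation. Near $F'$ we have $\nu\asymp1$ on $X_d$. So $\bar u_\sigma$ is bounded in $H^1$ there, and its traces converge in $L^2(F')$ to the trace of $u_*$.

For $z\in F'$ and a large constant $C_1$, put
\[
J(z)=\e^{-2d}\iint_{x,y\in X_d\cap B(z,C_1\rho),\ |x-y|\le3\e}\big(u(x)-u(y)\big)^2 .
\]
By \eqref{eq:short},
\begin{equation}\label{eq:J}
\int_{F'}J\le C\rho^{d-1}\e^{-2d}\e^{d+2}=\e^{1-o(1)} .
\end{equation}
If $\sigma'$ is another $d$-dimensional cell containing $F$, then $|\bar u_\sigma(z)-\bar u_{\sigma'}(z)|^2\le CJ(z)$. Hence the traces of $u_*$ agree.

We record one more consequence. Join a point of $X_d$ near $z$ to $z$ by a segment in its cell, and chain $\e$-balls along it as in Lemma \ref{lem:chain}. For any fixed $C_2$, and $C_1$ large enough, this gives
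\begin{equation}\label{eq:near}
\e^{-d}\int_{X_d\cap B(z,C_2\rho)}\big(u-\bar u_\sigma(z)\big)^2\le\e^{-o(1)}J(z).
\end{equation}

\emph{Step 3: $u$ is small in the outer part of a moat.} Suppose that $F$ belongs to a $(d+1)$-dimensional cell $\tau$. Near $F'$, use affine coordinates $y=(z,t)$ on $\tau$. Here $z\in F$, and $t\in[0,\infty)^2$ consists of the two barycentric coordinates that vanish on $F$. By Taylor's formula and \eqref{eq:geom},
\[
\dist(y,X_d)=\delta(z,t)+O(|t|^2),
\]
where $\delta$ is positively homogeneous of degree one in $t$ and $\delta\asymp|t|$. Define
\[
G=\{y=(z,t):\ z\in F',\ \ 0.98\,\ell\le\dist(y,X_d)\le0.99\,\ell\}.
\]
For each $z$, the section of $G$ has area $\asymp\ell^2$. On $G$ we have $Q\le C\e^{d+0.98^2}$, and hence $\nu\ge\e^{0.04}$.

By \eqref{eq:H1}, $\|\bar u_\tau\|^2_{H^1(\tau^\circ)}\le C\e^{d+1}\cN(u)\le C\e$. Let $G'$ be the part of $\tau^\circ$ within $C\rho$ of $G$. Its sections have area $O(\rho^2)$ and lie in squares of fixed size contained in $\tau^\circ$. On each square, apply H\"older's inequality and the planar embedding $H^1\subset L^8$. Integrating in $z$ and using \eqref{eq:moll}, we get
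\[
\int_{G'}u^2\le C\rho^{3/2}\e+C\e^3 .
\]
Lemma \ref{lem:chain}, applied to $\tau$, now yields
\begin{equation}\label{eq:gate}
\int_Gu^2\le\e^{-0.08-o(1)}\big(\e^3+\e^{5/2}\big)\le\e^{2.4}.
\end{equation}

\emph{Step 4: the trace vanishes on an absorbing face.} For $y\in G$ and $x_j=T(y)$, put $\kappa_i(y)=k_\e(x_i,x_j)w_j$ if $x_i\in X_d$ and $|x_i-x_j|\le\rho$. Put $\kappa_i(y)=0$ otherwise.

These points $x_i$ contribute at least $N\e^{d+0.99^2+o(1)}$ to $q_\e(x_j)$, and all other points contribute at most $CN\e^{d+1}$. Together with Lemma \ref{lem:w}(b), this gives
\[
\frac12\le\sum_i\kappa_i(y)\le1,\qquad \kappa_i(y)\le\frac{\e^{-o(1)}}{N\e^d},\qquad \kappa_i(y)\le CN\e^dW_{ij}.
\]
By the first bound, for $y=(z,t)\in G$,
\[
\bar u_\sigma(z)^2\le6\sum_i\kappa_i(y)\big(\bar u_\sigma(z)-u_i\big)^2+6\sum_i\kappa_i(y)\big(u_i-u(y)\big)^2+6u(y)^2 .
\]
Integrate over $G$. The first term is handled by the second bound on $\kappa_i$, \eqref{eq:near} and \eqref{eq:J}. By the third bound on $\kappa_i$, the second term contributes at most $C\e^{d+2}E(u)\le C\e^2$. The last term is handled by \eqref{eq:gate}. Dividing by $\ell^2$, we obtain
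\[
\int_{F'}\bar u_\sigma^2\le\e^{1-o(1)}+\frac C{\log(1/\e)}+C\e^{0.4}\to0 .
\]
Hence $u_*\in H_d$.

\emph{Step 5: the bilinear form.} By Cauchy--Schwarz, we may discard from $a_dE(u,\varphi)$ any portion of the edge weights whose contribution to $a_dE(\varphi)$ is small. We do this three times.

First, \eqref{eq:leak} removes the edges leaving level $d$. Second, let $0\le\chi\le1$ be smooth and compactly supported in the open $d$-dimensional cells, and insert the factor $\chi(x,y)=(\chi(x)+\chi(y))/2$. By Lemma \ref{lem:w}(a), the discarded energy is at most $C\int(1-\chi)+o(1)$. Third, insert $\zeta(|x-y|/\e)$, where $0\le\zeta\le1$ is smooth, has compact support and equals $1$ on $[0,\Lambda]$. The discarded energy tends to zero as $\Lambda\to\infty$, uniformly in $N$.

By \eqref{eq:T} and Lemma \ref{lem:w}(c), the remaining sum equals
\[
\frac1{2\e^2a_d}\iint k_\e\,\zeta\,\chi(x,y)\big(u(x)-u(y)\big)\big(\varphi(x)-\varphi(y)\big)+o(1).
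\]
Here the coefficient of $u(x)-u(y)$ has been changed by $o(\e^{-d-1})$ on pairs at distance $O(\e)$. Cauchy--Schwarz and the energy bound show that this changes the integral by $o(1)$.

By symmetry, the integral equals $\int u\,g_\e$, where
\[
g_\e(x)=\frac1{\e^2a_d}\int k_\e\,\zeta\,\chi(x,y)\big(\varphi(x)-\varphi(y)\big)\,dy .
\]
Taylor expansion in normal coordinates shows that $g_\e\to-c_\zeta\operatorname{div}(\chi\nabla\varphi)$ uniformly, where $c_\zeta\to1$ as $\Lambda\to\infty$. The limit is thus $c_\zeta\int\chi\nabla u_*\cdot\nabla\varphi$. Let $\Lambda\to\infty$ and $\chi\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Given $\delta>0$, choose a $(k+1)$-dimensional subspace of $\bigoplus_d\cD_d$ on which the Rayleigh quotient is at most $\lambda_k+\delta$. Map $(\varphi_d)$ to the vector $\sum_d\sqrt{a_d}\,\varphi_d$. Test functions of different levels have disjoint compact supports, so the cross terms in $E$ are exponentially small. By Lemma \ref{lem:level}, both $E$ and $\|\cdot\|_\m^2$ converge on this subspace to their continuum counterparts. The min--max principle gives $\limsup\mu_k\le\lambda_k$.

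Conversely, let $u^0,\ldots,u^k$ be eigenvectors that are orthonormal in $L^2(\m)$. Pass to a subsequence along which $\mu_l\to\mu_l^*$ for $l\le k$, with $\mu_k^*=\liminf\mu_k$. Apply Lemma \ref{lem:level} to $u^l/\sqrt{a_d}$ for every $l$ and $d$. By density of $\cD_d$, the limits $u^l_d\in H_d$ satisfy $-\Delta_du_d^l=\mu_l^*u_d^l$.

By Lemma \ref{lem:conc}, the eigenvectors have vanishing mass on $\Gamma$. Lemma \ref{lem:w}(c) then shows that the $k+1$ tuples $(u_d^l)_d$ are orthonormal in $\bigoplus_dL^2(X_d)$. Hence $\lambda_k\le\mu_k^*$.
\end{proof}

\section{Proofs of Proposition \ref{prop:tri}, Theorem \ref{thm:cov} and Corollary \ref{cor:res}}\label{app:vec}

\begin{proof}[Proof of Proposition \ref{prop:tri}]
By Definition \ref{def:op}(b), $u$ tends to zero at the interior points of the absorbing faces of level $d$. For $a>0$ and $\chi_n$ as in \eqref{eq:cap}, the function $\chi_n^2(u-a)_+$ therefore vanishes near these faces and near the $(d-2)$-skeleton. By approximation, it may be used as a test function. This gives
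\[
\int_{X_d}\big|\nabla(\chi_n(u-a)_+)\big|^2\le C+C\int_{X_d}|\nabla\chi_n|^2 .
\]
Letting $n\to\infty$ and $a\to0$ shows that $u_+\in H_d$. The same holds for $u_-$. By density, the weak equation extends to all test functions in $H_d$, which is the first claim.

For the other claims, apply this at the highest level where $u$ is nonzero. If $\lambda_k$ is simple, that level is determined, and so is the restriction of an eigenfunction to it, up to a scalar. Some nontrivial combination of any two eigenfunctions vanishes on that level, and hence everywhere.
\end{proof}

Energy estimates in $L^2(\m)$ cannot see the values that a function living on a high level takes on lower levels. The next lemma passes bounds downwards. We use $d=0$ to denote a level below all others.

\begin{lemma}\label{lem:dg}
Suppose that $u=u_N$ satisfies $\|u\|_\infty+\|Lu\|_\infty\le C$. Fix $0\le d\le d_*$, numbers $s<s'$, and concentric balls $B'\Subset B$ in $\R^D$. Assume that
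\[
\PP\{x\in B:\ d(x)>d,\ u(x)>s\}\to0 .
\]
\begin{enumerate}[(a)]
\item If $d\ge1$, there is a fixed Lipschitz cutoff $\chi$, equal to $1$ on $B'$, with $a_d\,\cN(\chi(u-s')_+)\le C$.
\item If $d=0$, then $\max_{x_i\in B'}u_i\le s'+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B_r$ for the concentric ball of radius $r$. Let $a\in[s,s']$, $v=(u-a)_+$ and $4\rho\le h\le1$. Let $0\le\chi\le1$ equal $1$ on $B_{r-3h/4}$, vanish outside $B_{r-h/2}$, and be $C/h$-Lipschitz. We have the identity
\begin{equation}\label{eq:id}
E(\chi v)=\langle-Lv,\chi^2v\rangle_\m+\frac1{2\e^2}\sum_{i,j}W_{ij}v_iv_j(\chi_i-\chi_j)^2 .
\end{equation}
Where $v>0$, we have $-Lv\le-Lu\le C$. In the last sum, apply Lemma \ref{lem:w}(d) to the edges of length at most $\rho$, and Lemma \ref{lem:w}(a) to the others. This gives
\begin{equation}\label{eq:cacc}
\cN(\chi v)\le Ch^{-2}\,\m\big(B_r\cap\{u>a\}\big)+C\e^{M-d_*-2}.
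\end{equation}

Let $\eta=\eta_N>0$ tend to zero and bound the probability in the hypothesis. Put $Y_n=2^{-n}Y_0$, where $Y_0=C\e^{-d_*}\ge\m(S)$. For a large constant $C_*$, put $Y_*=C_*\e^{-d}$ if $d\ge1$, and $Y_*=\e^{2d_*+1}$ if $d=0$. For the $O(\log(1/\e))$ indices with $Y_n>Y_*$, define
\[
h_n^4=C_*\Big(\e^\theta+\sum_{1\le j\le d_*:\ \e^jY_n<\sqrt\eta}(\e^jY_n)^\theta\Big).
\]
For each $j$, the terms form a geometric sequence in $n$. Hence
\begin{equation}\label{eq:sumh}
\sum_nh_n\le C\e^{\theta/4}\log(1/\e)+C\eta^{\theta/8}\to0 .
\end{equation}
Start from $B_{r_0}=B$ and $s_0=s$. Put $r_{n+1}=r_n-h_n$, $s_{n+1}=s_n+h_n$ and $\Omega_n=B_{r_n}\cap\{u>s_n\}$.

We show by induction that $\m(\Omega_n)\le Y_n$. Suppose that this holds and $Y_n>Y_*$. By \eqref{eq:cacc}, there is a function that exceeds $h_n$ on $\Omega_{n+1}$ and has $\cN\le Ch_n^{-2}Y_n$. We split $\m(\Omega_{n+1})$ into four kinds of contribution.
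\begin{enumerate}[(1)]
\item The collar contributes at most $Ch_n^{-4}\e^\theta Y_n$, by Lemma \ref{lem:conc}.
\item A core of dimension at most $d$ contributes at most $C\e^{-d}\le CY_n/C_*$.
\item A core of dimension $j>d$ with $\e^jY_n\ge\sqrt\eta$ contributes at most $C\eta\e^{-j}\le C\sqrt\eta\,Y_n$, by the hypothesis.
\item A core of dimension $j>d$ with $\e^jY_n<\sqrt\eta$ meets $\Omega_n$ in a set of volume at most $C\e^jY_n$. By Lemma \ref{lem:conc}, it contributes at most $Ch_n^{-4}((\e^jY_n)^\theta+\e^\theta)Y_n$.
\end{enumerate}
The total is at most $(C/C_*+C\sqrt\eta)Y_n\le Y_n/2$, which completes the induction. By \eqref{eq:sumh}, it follows that
\[
\m\big(B''\cap\{u>s'\}\big)\le Y_*
\]
for any fixed concentric ball with $B'\Subset B''\Subset B$.

Part (a) now follows from \eqref{eq:cacc} with a fixed $h$. For (b), Lemma \ref{lem:w}(a) gives $A_{ij}\le C\e^{-2d_*}\m_j$. It also shows that jumps longer than $\rho$ have probability at most $C\e^{M-d_*}$. Hence, for $x_i\in B'$,
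\[
u_i\le(Au)_i+C\e^2\le s'+C\e^{-2d_*}Y_*+o(1)=s'+o(1).\qedhere
\]
\end{proof}

We use two classical facts about $H^1$ solutions of uniformly elliptic equations in divergence form, with bounded measurable coefficients and bounded right side. They are continuous in the interior \cite[Theorem 8.22]{GT}. They tend to zero at a point of a smooth boundary piece on which their trace is zero \cite[Theorem 8.27]{GT}.

\begin{lemma}\label{lem:bdd}
Let Assumption \ref{as:sheet} hold, and suppose that $\|u_N\|_\infty+\|Lu_N\|_\infty\le C$. Along a subsequence, $u_N\to u$ in $L^2(\PP)$ and $Lu_N\to g$ weakly in $L^2(\PP)$, where $\Delta_Su=g$. Along this subsequence, $u_N$ also converges to $u$ in the sense of Section \ref{sec:theory}.
\end{lemma}

\begin{proof}
Choose a subsequence along which $Lu_N$ converges weakly. For $\chi\in\cD_d$, identity \eqref{eq:id} with $v=u_N$ gives $a_d\cN(\chi u_N)\le Ca_d\cN(\chi)\le C$. By Lemma \ref{lem:level}, a diagonal argument and boundedness, we may assume that $u_N\to u$ in $L^2(\PP)$, with $\chi u\in H_d$ for all $\chi\in\cD_d$.

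Given $\varphi\in\cD_d$, choose $\chi=1$ near its support. By \eqref{eq:leak} and Lemma \ref{lem:w}(a), $a_dE((1-\chi)u_N,\varphi)\to0$. Therefore
\[
\int_{X_d}\nabla u\cdot\nabla\varphi=\lim a_dE(u_N,\varphi)=-\lim a_d\langle Lu_N,\varphi\rangle_\m=-\int_{X_d}g\varphi .
\]
This is Definition \ref{def:op}(a).

Let $z$ be an interior point of an absorbing face $F$ of level $d$. By Assumption \ref{as:sheet}, only levels $d$ and $d+1$ are present near $z$, and level $d+1$ has no absorbing face there. The function $u$ is bounded and solves the weak equation on $X_{d+1}\setminus F$ near $z$. Testing with the cutoffs \eqref{eq:cap}, as in the proof of Proposition \ref{prop:tri}, shows that it is in $H^1$ and solves the equation across $F$. Map $X_{d+1}$ near $z$ to a ball or a half ball, and reflect evenly in the second case. The first classical fact shows that $u|_{X_{d+1}}$ has a limit $s_0$ at $z$.

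Fix $s'>s>s_0$. The hypothesis of Lemma \ref{lem:dg} holds in a small ball about $z$. Lemmas \ref{lem:dg}(a) and \ref{lem:level} show that $\chi(u-s')_+\in H_d$, where $\chi=1$ near $z$. So on each $d$-dimensional cell containing $F$, the function $v=(u-s')_+$ is in $H^1$ near $z$, has zero trace on $F$, and satisfies $\Delta v\ge-C$ weakly.

In a small half ball, compare $v$ with the solution of $\Delta\tilde v=-C$ that has the same boundary values. The maximum principle and the second classical fact give $0\le v\le\tilde v\to0$ at $z$. Let $s'\downarrow s_0$, and repeat the argument for $-u$. This proves Definition \ref{def:op}(b).

Finally, let $u$ be continuous at a point $z\in S$. Lemma \ref{lem:dg}(b), applied to $\pm u_N$ in small balls about $z$, shows that $u_N(i_N)\to u(z)$ whenever $x_{i_N}\to z$. Compactness gives uniform convergence on compact sets of such points.
\end{proof}

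\begin{proof}[Proof of Theorem \ref{thm:cov}]
(a) Since $A$ is stochastic, $u_N=(s-L)^{-1}f$ is bounded by $\|f\|_\infty/s$. Hence $Lu_N=su_N-f$ is bounded too. By Lemma \ref{lem:bdd}, every subsequence has a further subsequence that converges to a solution of $(s-\Delta_S)u=f$. The solution is unique by Proposition \ref{prop:tri}.

(b) Put $u_N=\sqrt N\tilde v_k$. Its norm in $L^2(\PP)$ tends to $1$, and $\mu_k$ is bounded by Theorem \ref{thm:spec}. Suppose that $\|u_N\|_\infty\to\infty$ along a subsequence. Then $u_N/\|u_N\|_\infty$ tends to zero in $L^2(\PP)$. By Lemma \ref{lem:dg}(b) with $B'\supset S$, it tends to zero uniformly, which is impossible. So $u_N$ and $Lu_N=-\mu_ku_N$ are bounded. Lemma \ref{lem:bdd} and Theorem \ref{thm:spec} give the limits $\phi_k$. The covariance is a finite sum of products, so it converges too.

(c) By Proposition \ref{prop:tri}, each $\phi_k$ is determined up to sign, so $\mathsf C$ is unique. The labeled points lie inside cells almost surely and may be added to $Z$. For $\sigma_{noise}>0$, the predictive formulas are continuous functions of the covariance entries.
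\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:res}]
By Theorem \ref{thm:cov}(b) and \eqref{eq:res},
\[
\frac1N\sum_{x_i\in\,\rm sphere}h(x_i)\sqrt N\tilde v_k(i)\to0\qquad\text{for every }k.
\]
The predictive mean is a combination of the vectors $\sqrt N\tilde v_k$ with $k<K$. Its coefficients are at most $C\sqrt m\,|(y_1,\ldots,y_m)|/\sigma_{noise}^2$ in absolute value, because these vectors are uniformly bounded. Thus the cross term in $(\hat f-h)^2$ has average tending to zero, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Here $N\e^2/\log N\to\infty$. On the string we may therefore construct $T$ from intervals of length about $\e^{5/4}$, with relative counting errors $O(\e^{1/4})$. Moving points by $O(\e^{5/4})$ changes $k_\e$ by a factor $1+O(\e^{1/5})$ on edges of length at most $\rho$. The two segments are straight and $\mathsf p$ is constant on them. So on their cores, Lemma \ref{lem:w}(c) holds with error $O(\e^{1/5})$.

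Parametrize the string by arc length $s\in[0,b]$, and let $\beta=c_1/\log(1/\e)$ with $c_1>0$ small. Let $\varphi=\sin(\pi s/b)+\beta$ on the string and $\varphi=0$ on the spheres. Then
\[
a_1\|\varphi\|_\m^2\ge\int_0^b\varphi^2-C\e^{1/5}\ge\frac b2+\frac{4b\beta}\pi-C\e^{1/5}.
\]
The edges within the string contribute at most $\int_0^b(\varphi')^2+C\e^{1/5}$ to $a_1E(\varphi)$. This uses the second moment of the Gaussian on the cores, and Lemma \ref{lem:w}(a) on the collar, which has length $O(\rho)$.

An edge of length at most $\rho$ from the string to a sphere starts within $C\rho$ of an end of the string, where $\varphi\le2\beta$. By Lemma \ref{lem:w}(e), these edges contribute at most $C\beta^2\rho^2/\e^2$. Longer edges are negligible. Hence, for small enough $c_1$,
\[
\frac{E(\varphi)}{\|\varphi\|_\m^2}\le\frac{\lambda_2b/2+C\beta^2\log(1/\e)+C\e^{1/5}}{b/2+4b\beta/\pi-C\e^{1/5}}\le\lambda_2-\frac{c}{\log(1/\e)} .
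\]

For $j=1,2$, let $f_j$ equal $1$ on the $j$th sphere, vanish on the other, and be linear along the string. The same estimates give $a_1E(f_j)\le C$, while each sphere has $a_1\m\ge c/\e$. Let $u=\sqrt\e(\alpha_1f_1+\alpha_2f_2)+\alpha_3\varphi$ with $|\alpha|=1$. Then
\[
a_1E(u)\le\alpha_3^2a_1E(\varphi)+C\sqrt\e,\qquad a_1\|u\|_\m^2\ge c(\alpha_1^2+\alpha_2^2)+\alpha_3^2a_1\|\varphi\|_\m^2-C\sqrt\e .
\]
The min--max principle on this three-dimensional space gives $\mu_2\le E(\varphi)/\|\varphi\|_\m^2+C\sqrt\e$, which proves the theorem. \qed

\end{document}
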